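\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Gm}{\mathbf{G}_\eta}
\newcommand{\ip}[1]{\langle #1 \rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{A Short Convergence Proof for Laplacian-Constrained\\
Personalized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial participation leaves a federated server with gradients that are both
outdated and noisy. Erickson and Johansson proved that their method
\textsc{Karula}, which combines such gradients with inexact projections,
approaches stationarity at rate $O(1/K)$ up to an explicit error floor. We give
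a self-contained proof of their theorem from two elementary steps. A comparison
with a midpoint handles the projection, and one scalar recursion handles the
age and the noise of the stored gradients together. The argument needs no
Lyapunov function and no unbiasedness. Under the same assumptions, it gives
smaller constants and allows a step size that is larger by a factor
$\sqrt{n/s}$ when $s$ out of $n$ clients participate.
\end{abstract}

\section{Introduction}

In personalized federated learning, a server helps each of $n$ clients train a
model of its own. The method \textsc{Karula} of \citet{Erickson25} ties these
models together through convex pairwise constraints, and trains them by a
projected version of \textsc{Saga} \citep{Defazio14}. Three errors enter every
round. The gradients stored for absent clients are outdated, the gradients
returned by the other clients are noisy and possibly biased, and the projection
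is inexact. The main convergence result \citep[Theorem~4.4]{Erickson25}
quantifies their joint effect for smooth nonconvex losses.

The original proof gives each error its own auxiliary objects. Age is measured
through the points at which the clients were last queried. Noise is isolated by
an unbiased noise-free copy of the search direction, with a separate induction
for the stored noise. Inexactness is measured against the exact projection of
the noisy step. The pieces are then joined by two applications of a three-point
inequality and a Lyapunov function whose weights solve a backward recursion.

We show that this separation can be dropped, by following one principle:
\begin{center}
\it Compare what the server holds with the true gradient,\\
regardless of why they differ.
\end{center}

\paragraph{Contributions.}
\begin{itemize}
\item We handle the inexact projection by testing it against a single feasible
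point, a midpoint. The exact projection of the noisy step never appears.
\item We bound the error of the search direction by one recursion for the error
of the gradient table. The past query points, the noise-free direction and the
Lyapunov function all disappear.
\item These two steps prove the theorem of \citet{Erickson25} in full. They
also extend its step size range from $s^2/(4nL)$ to $s^{3/2}/(4\sqrt{n}L)$,
remove a factor $(1-2\eta L/n)^{-1}$, and lower the error floor.
\end{itemize}

\paragraph{Notation.} All norms are Euclidean, and $x_i$ is the block of a
vector $x$ that belongs to client $i$. We write $p=s/n$ for the participation
rate and $q=1-p$. The symbol $\sum_k$ denotes a sum over $k=0,\dots,K-1$, and
$\Pi_\cK$ is the exact projection onto $\cK$.

\section{Related work}

\paragraph{Proximal variance reduction.} The only earlier proof of the theorem
that we know is the original one, which builds on the analysis of proximal
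\textsc{Saga} by \citet{Reddi16}. Step sizes that scale with the power $3/2$ of
the batch size already occur in the latter work. Shorter arguments are known for
related methods. \citet{Li18} simplify the analysis of proximal \textsc{Svrg}.
For a momentum estimator, \citet[Lemma~2.2 and Theorem~2.1]{Liu20} sum a
descent inequality for the gradient mapping and cancel the accumulated
estimation error against the squared step lengths. Our last step follows their
scheme, but their descent inequality rests on the optimality condition of an
exact proximal step, which is unavailable here. \citet{Zhu26} give a short
high-probability analysis of unconstrained \textsc{Saga} with exact component
gradients, using a concentration bound on the delays and a Lyapunov function.

\paragraph{Errors of stored gradients.} Recursions for the distance between
stored and current gradients are an established tool. \citet{Driggs20} use one
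for \textsc{Saga} with exact component gradients. They are also central to the
analysis of the error feedback method EF21 \citep{Richtarik21}, including its
variants with stochastic gradients and with partial participation
\citep{Fatkhullin21}. Lemma~\ref{lem:table} adapts this idea to the direction
used in \textsc{Karula}.

\paragraph{Inexact projections.} The notion of tolerance used here is that of
\citet{Schmidt11}. \citet[Corollary~2.5]{Maia22} showed that a gradient error
can be absorbed into this tolerance, and Lemma~\ref{lem:mid} is a slightly
weaker form of their result for projections. Their proof goes through the sum
rule for approximate subdifferentials. We replace it with a two-line
computation, borrowing the midpoint from the classical proof of the Hilbert
projection theorem. None of the results in this section is used in our proof.

\section{Setting and approach}

This section recalls the problem and the algorithm, and explains the two steps
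of the proof.

\subsection{Main idea}

Let $f_i$ be the empirical loss of client $i$, and let
$\theta=(\theta_1,\dots,\theta_n)$ collect the models. The training problem is
\[
\begin{array}{ll}
\mbox{minimize} & F(\theta)=\frac1n\sum_{i=1}^n f_i(\theta_i)\\
\mbox{subject to} & \theta\in\cK .
\end{array}
\]
In \textsc{Karula}, the set $\cK$ imposes
$\|\theta_i-\theta_j\|^2\le tD_{ij}$ for given dissimilarities $D_{ij}$, along
with equality of any shared layers. We only use that it is closed and convex.

The server would like to project the true gradient step, and instead
approximately projects a perturbed one. The first step of the proof shows that
the output is still an approximate projection of the true step, with a larger
tolerance. Descent then follows as for the ordinary projected gradient method.

The second step bounds the perturbation. The server keeps a table of one
gradient per client, which should equal
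$n\nabla F(\theta)=(\nabla f_1(\theta_1),\dots,\nabla f_n(\theta_n))$. A round
replaces a fraction $p$ of the table's error by fresh noise, and then moves the
target by at most a constant times the step length. So the error in excess of a
fixed noise level is paid for by the step lengths, which the descent inequality
controls.

\begin{remark}
The constraints are motivated by a separate, short result
\citep[Theorem~3.3]{Erickson25}, whose original argument also works without
Kantorovich--Rubinstein duality. Let client $i$ have a distribution $\mu_i$
with finite first moment on a metric space $(Z,d_Z)$, and let its ideal model
have output layer $W_i$ and loss $\ell_i\colon Z\to\mathbf{R}$. The hypotheses
are that each $\ell_i$ is $L_\ell$-Lipschitz and that
$\E_{\mu_i}[\ell_j-\ell_i]\ge\gamma\|W_i-W_j\|_F^2$ for all $i,j$, with
$\gamma>0$. For $\psi=\ell_j-\ell_i$ and any coupling $(z,z')$ of $\mu_i$ and
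$\mu_j$, they give
\[
2\gamma\|W_i-W_j\|_F^2\le\E[\psi(z)-\psi(z')]\le 2L_\ell\,\E\, d_Z(z,z').
\]
The infimum over couplings yields their bound
$\|W_i-W_j\|_F^2\le(L_\ell/\gamma)\mathcal{W}_1(\mu_i,\mu_j)$.
\end{remark}

\subsection{Algorithm}\label{ssec:algorithm}

Client $i$ has a stochastic gradient oracle $G_i$, and the server has an
approximate projection $\hat\Pi_\cK$. Given $\theta^0$, the table is
initialized by $g_i^0=G_i(\theta_i^0)$ for all $i$. In round $k$, the server
draws a uniform subset $S_k$ of $s$ clients, independently of the past, and
computes
\begin{equation}\label{eq:algo}
g_i^{k+1}=\begin{cases}G_i(\theta_i^k) & i\in S_k,\\ g_i^k & i\notin S_k,\end{cases}
\qquad
\nu^k=\frac{g^k}{n}+\frac{g^{k+1}-g^k}{s},
\qquad
\theta^{k+1}=\hat\Pi_\cK(\theta^k-\eta\nu^k).
\end{equation}
This is Algorithm~1 of \citet{Erickson25}. We have left out its record of past
query points, which has no effect on the iterates.

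\section{Convergence analysis}

Stationarity is measured by the gradient mapping \citep{Nesterov18},
\[
\Gm(\theta)=\frac1\eta\bigl(\theta-\Pi_\cK(\theta-\eta\nabla F(\theta))\bigr).
\]
We keep the three assumptions of \citet{Erickson25}. The first concerns the
losses.

\begin{assumption}\label{asmp:smooth}
Each $f_i$ is differentiable and $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

Summing over blocks shows that $\nabla F$ is $(L/n)$-Lipschitz. The second
assumption concerns the oracles, which may be biased.

\begin{assumption}\label{asmp:oracle}
Every oracle call satisfies
$\E\|G_i(\theta_i)-\nabla f_i(\theta_i)\|^2\le\sigma^2$, conditionally on the
history up to that call.
\end{assumption}

The third concerns the projection.

\begin{assumption}\label{asmp:proj}
The constraint set $\cK\neq\emptyset$ is closed and convex, and there is a
tolerance $\delta\ge0$ such that, for all $z$,
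\[
\hat\Pi_\cK(z)\in\cK
\quad\text{and}\quad
\|\hat\Pi_\cK(z)-z\|^2\le\|\Pi_\cK(z)-z\|^2+2\eta\delta .
\]
\end{assumption}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{asmp:smooth}--\ref{asmp:proj} hold, let $\theta^0\in\cK$
with $\Delta=F(\theta^0)-\inf_\cK F<\infty$, and let $1\le s\le n$. If
$0<\eta\le s^{3/2}/(4\sqrt{n}L)$, then for every $K\ge1$ the iterates
\eqref{eq:algo} satisfy
\[
\frac1K\sum_{k=0}^{K-1}\E\|\Gm(\theta^k)\|^2
\le 2\left(\frac{\Delta}{\eta K}+\varepsilon_0\right),
\qquad
\varepsilon_0=\frac{2(3n-2s)}{ns}\sigma^2+\frac{2\delta}{\eta}.
\]
\end{thm}

\begin{proof}
See Appendix~\ref{sec:proof}.
\end{proof}

Theorem~4.4 of \citet{Erickson25} assumes $0<\eta\le s^2/(4nL)$ and bounds the
same average by
\[
\frac{2}{1-2\eta L/n}\left(\frac{\Delta}{\eta K}+\varepsilon\right),
\qquad
\varepsilon=\frac{4(2n-s)}{ns}\sigma^2+\frac{2\delta}{\eta}.
\]
It follows from Theorem~\ref{thm:main}. Indeed, their step size limit is
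$\sqrt{s/n}\le1$ times ours, we have $1/2\le1-2\eta L/n\le1$ in their range,
and $\varepsilon=\varepsilon_0+2\sigma^2/s$.

\section{Discussion}

We have derived the convergence guarantee for \textsc{Karula} from a midpoint
comparison and one recursion. Table~\ref{tab:compare} shows what is saved. The
larger step size is a by-product: our recursion contracts at a rate of order
$p$ per round, whereas the original bound on the past query points contracts at
rate $p^2$.

\begin{table}[ht]
\centering
\caption{Ingredients of the two convergence proofs.}
\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
 & \textbf{Original proof} & \textbf{This proof}\\
\midrule
Recursions to solve & stored noise, query points, weights & table error\\
Lyapunov function & with time-varying weights & none\\
Unbiased auxiliary direction & one & none\\
Exact projections per round & two & one\\
Quadratic bounds on $F$ & upper and lower, applied twice & upper, applied once\\
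\bottomrule
\end{tabular}
\end{table}

\paragraph{Limitations and extensions.} We do not claim that the step size
range or the error floor is optimal. As in the original theorem, the
approximate projection must return a feasible point. The sampling enters the
proof only through the fact that each client is selected with conditional
probability $s/n$. Theorem~\ref{thm:main} therefore holds for every sampling
rule with this property, including independent participation.

\section*{AI Use Statement}

This paper, including its proofs, was written by an AI system. The proofs have
not been checked by a proof assistant.

\clearpage
\appendix
\begin{center}\Large\bf Supplementary material\end{center}

\section{Proof of theoretical results}\label{sec:proof}

We use two textbook inequalities \citep{Nesterov18}, the quadratic upper bound
for a function with $(L/n)$-Lipschitz gradient and the Pythagorean inequality
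for a closed convex set:
\begin{align}
F(x+d)-F(x)&\le\ip{\nabla F(x),d}+\tfrac{L}{2n}\|d\|^2
  &&\text{for all } x,d, \label{eq:smooth}\\
\|x-\Pi_\cK(z)\|^2+\|\Pi_\cK(z)-z\|^2&\le\|x-z\|^2
  &&\text{for all } z \text{ and } x\in\cK. \label{eq:pyth}
\end{align}
Denote the step and the error of the direction by
\[
d^k=\theta^{k+1}-\theta^k,\qquad e^k=\nu^k-\nabla F(\theta^k).
\]
All second moments below are finite by induction on $k$, since $\theta^k\in\cK$
and Assumption~\ref{asmp:proj} give
$\|d^k\|\le2\eta\|\nu^k\|+\sqrt{2\eta\delta}$.

\subsection{Technical lemmas for Theorem~\ref{thm:main}}

\begin{lem}\label{lem:mid}
Under Assumption~\ref{asmp:proj}, let $u=\hat\Pi_\cK(z')$ and $v=\Pi_\cK(z)$
for any points $z,z'$. Then
\[
\|u-z\|^2\le\|v-z\|^2+2\|z'-z\|^2+4\eta\delta .
\]
\end{lem}

\begin{proof}
Let $w=(u-v)/2$. The midpoint $u-w$ lies in $\cK$, so it is no closer to $z'$
than the nearest point of $\cK$. By Assumption~\ref{asmp:proj},
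\[
2\ip{u-z',w}-\|w\|^2=\|u-z'\|^2-\|u-w-z'\|^2\le2\eta\delta .
\]
Using $v=u-2w$, then twice this inequality, and then completing the square,
\begin{align*}
\|u-z\|^2-\|v-z\|^2&=4\ip{u-z,w}-4\|w\|^2\\
&\le4\eta\delta+4\ip{z'-z,w}-2\|w\|^2
\le4\eta\delta+2\|z'-z\|^2.\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem:table}
Under Assumptions~\ref{asmp:smooth}--\ref{asmp:proj}, the iterates
\eqref{eq:algo} started at $\theta^0\in\cK$ satisfy
\[
\sum_k\E\|e^k\|^2
\le\frac{8qnL^2}{s^3}\sum_k\E\|d^k\|^2+K\,\frac{2(3n-2s)}{ns}\sigma^2 .
\]
\end{lem}

\begin{proof}
Let $h^k=g^k-n\nabla F(\theta^k)$ and $r^k=g^{k+1}-n\nabla F(\theta^k)$ be the
errors of the table before and after its update, and let $H_k=\E\|h^k\|^2$.
Since $s\nu^k=g^{k+1}-qg^k$, we have $se^k=r^k-qh^k$.

Condition on the history before $S_k$ is drawn, which fixes $h^k$. With
probability $q$ client $i$ is absent, and then $r_i^k=h_i^k$ and
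$se_i^k=ph_i^k$. With probability $p$ it is sampled, and then $r_i^k$ is a
fresh oracle error and $\|se_i^k\|^2\le2\|r_i^k\|^2+2q^2\|h_i^k\|^2$. Averaging
the two cases and summing over $i$ gives
\begin{align}
\E\|r^k\|^2&\le qH_k+pn\sigma^2, \label{eq:r}\\
s^2\,\E\|e^k\|^2&\le qp^2H_k+2p(n\sigma^2+q^2H_k)\le2p(qH_k+n\sigma^2),
\label{eq:e}
\end{align}
where the last step uses $p+2q\le2$.

By Assumption~\ref{asmp:smooth}, $\|h^{k+1}-r^k\|\le L\|d^k\|$. Young's
inequality in the form $(1-\frac p2)\|a+b\|^2\le\|a\|^2+\frac2p\|b\|^2$,
together with \eqref{eq:r}, therefore gives
\[
\Bigl(1-\frac p2\Bigr)H_{k+1}\le qH_k+pn\sigma^2+\frac{2L^2}{p}\E\|d^k\|^2 .
\]
Subtracting $(2-p)n\sigma^2$ from both sides, we see that the excess
$X_k=\max\{H_k-2n\sigma^2,0\}$ obeys
\[
\Bigl(1-\frac p2\Bigr)X_{k+1}\le(1-p)X_k+\frac{2L^2}{p}\E\|d^k\|^2 .
\]
As $H_0\le n\sigma^2$, we have $X_0=0$ and hence $\sum_kX_k\le\sum_kX_{k+1}$.
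Summing the recursion thus yields
\[
\sum_kX_k\le\frac{4L^2}{p^2}\sum_k\E\|d^k\|^2 .
\]
Finally, \eqref{eq:e} implies
$\E\|e^k\|^2\le\frac{2q}{ns}X_k+\frac{2(1+2q)}{s}\sigma^2$. Summing over $k$,
with $p=s/n$ and $1+2q=(3n-2s)/n$, proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $z=\theta^k-\eta\nabla F(\theta^k)$, so that
$\theta^{k+1}=\hat\Pi_\cK(z-\eta e^k)$ and
$\theta^k-\Pi_\cK(z)=\eta\Gm(\theta^k)$. The step size satisfies
$\eta L/n\le p^{3/2}/4\le p=1-q$. Applying \eqref{eq:smooth},
Lemma~\ref{lem:mid} and \eqref{eq:pyth} in this order,
\begin{align*}
2\eta\bigl(F(\theta^{k+1})-F(\theta^k)\bigr)+q\|d^k\|^2
&\le2\eta\ip{\nabla F(\theta^k),d^k}+\|d^k\|^2\\
&=\|\theta^{k+1}-z\|^2-\|\theta^k-z\|^2\\
&\le\|\Pi_\cK(z)-z\|^2-\|\theta^k-z\|^2+2\eta^2\|e^k\|^2+4\eta\delta\\
&\le-\eta^2\|\Gm(\theta^k)\|^2+2\eta^2\|e^k\|^2+4\eta\delta .
\end{align*}
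Sum over $k$, use $F(\theta^0)-F(\theta^K)\le\Delta$, and take expectations. By
Lemma~\ref{lem:table},
\[
\eta^2\sum_k\E\|\Gm(\theta^k)\|^2
+q\Bigl(1-\frac{16\eta^2nL^2}{s^3}\Bigr)\sum_k\E\|d^k\|^2
\le2\eta\Delta+2\eta^2K\varepsilon_0 .
\]
The step size condition says exactly that the bracket is nonnegative. Dropping
that term and dividing by $\eta^2K$ completes the proof.
\end{proof}

\end{document}
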